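\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The maximum deviation of the eigenvalues \\ of a polynomial in GUE matrices}
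\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a fixed non-constant self-adjoint polynomial in independent $n\times n$ GUE matrices. Let $N(x)$ count its eigenvalues in $(-\infty,x]$, and let $\mu(x)$ be the count predicted by free probability. We prove that
\[
\frac{\sup_{x\in\R}|N(x)-\mu(x)|}{\log n}\longrightarrow \frac{c_P}{\pi}\qquad\text{in probability},
\]
for a constant $1\le c_P\le \deg P$. Write $P=p(Q)$ with $Q$ non-composite. On a closed interval that avoids an explicit finite set, the corresponding limit is $\sqrt m/\pi$, where $m$ is the number of times that $p$ folds the limiting spectrum of $Q$ over the interval. For a generic polynomial in two or more matrices this gives $c_P=1$. For the absolute values of its eigenvalues, if $0$ is interior to the limiting spectrum, it gives $\sqrt2/\pi$, the constant in Charlier's upper bound for the Pearcey process. The finite set cannot be ignored: for $P=X_1+X_1^kX_2X_1^k$ with $k\ge2$ we have $m=1$, but $c_P=\sqrt2\,(1-\frac1{2k})>1$.
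\end{abstract}

\noindent{\small{\sc AMS Subject Classification (2020)}: 60B20, 60G70, 46L54, 16U30.}

\noindent{\small{\sc Keywords}: Rigidity, Noncommutative polynomials, Log-correlated fields, Random matrix theory.}

\subsection*{Introduction and statement of results}

The eigenvalues of a large random Hermitian matrix stay close to deterministic positions, and the global rigidity problem asks for the exact size of the largest deviation. For the GUE, and for one-cut regular unitary invariant ensembles, Claeys, Fahs, Lambert and Webb \cite{CFLW} proved that the maximum deviation of the counting function is asymptotic to $\frac1\pi\log n$. Sharp results are also known for circular ensembles \cite{ABB,CMN,PZ}, for the $\mathrm{Sine}_\beta$ process \cite{HP}, for $\beta$-ensembles and a class of Wigner matrices \cite{BLZ}, and for the Laguerre ensemble \cite{LY}. For the Pearcey process, which describes a cusp of the spectrum, Charlier \cite{Ch} applied a criterion from \cite{CC} to the absolute values of the points. He showed that after unfolding, the $k$-th smallest absolute value is eventually within $(\frac{\sqrt2}{\pi}+\epsilon)\log k$ of $k$, and he conjectured that this constant is sharp.

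\medskip Counting the eigenvalues of a matrix $X$ in $[-x,x]$ amounts to counting those of $X^2$ below $x^2$. Taking absolute values is thus the simplest case of applying a polynomial, and it already brings in a new constant. This raises two questions. Which constants occur for polynomials in several random matrices? And can a single point of the spectrum be responsible for larger deviations than the whole bulk?

\medskip Let $X=(X_1,\dots,X_r)$ be independent $n\times n$ GUE matrices whose entries have variance $1/n$. Let $s=(s_1,\dots,s_r)$ be free standard semicircular variables in a von Neumann algebra with trace $\tau$. Fix a non-constant self-adjoint noncommutative polynomial $P$ with complex coefficients. By \cite{Voi}, the eigenvalue distribution of $P(X)$ converges to the law $\nu_P$ of $P(s)$. We put
\[
N(x)=\#\{\text{eigenvalues of $P(X)$ in }(-\infty,x]\},\qquad \mu(x)=n\,\nu_P((-\infty,x]).
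\]
Below, $I\subseteq\R$ is a closed interval with non-empty interior. It may be unbounded.

\begin{theorem}\label{thm:limit}
For every such $P$ and $I$ there is a constant $c_P(I)\geq 0$ such that, for either choice of sign,
\begin{equation}\label{eq:limit}
\frac{1}{\log n}\,\sup_{x\in I}\ \pm\big(N(x)-\mu(x)\big)\ \longrightarrow\ \frac{c_P(I)}{\pi}\qquad\text{in probability as } n\to\infty.
\end{equation}
Furthermore, $c_P:=c_P(\R)$ satisfies
\begin{equation}\label{eq:bounds}
1\le c_P\le\deg P.
\end{equation}
\end{theorem}

The value of the constant is governed by factorization in the free algebra over $\C$. A non-constant polynomial is \emph{irreducible} if it is not a product of two non-constant polynomials. It is \emph{composite} if it equals $p(Q)$ for some polynomial $p$ in one variable with $\deg p\ge2$. By Bergman's theorem \cite{Ber}, the centralizer of $P$ is a polynomial ring $\C[Q]$. This ring is stable under the adjoint, so its generator can be taken self-adjoint. Hence we can always write
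\[
P=p(Q),\qquad p \text{ real},\qquad Q\text{ self-adjoint and non-composite}.
\]
Let $\cS$ be the support of $\nu_Q$, which is an interval, and let
\[
\cE=\{y\in\cS:\ Q-y\text{ is not irreducible}\}.
\]
The set $\cE$ is finite by Vol\v{c}i\v{c}'s free Bertini theorem \cite[Theorem A]{Vol}. Let $m(I)$ be the largest $m$ such that, for infinitely many $x\in I$, the equation $p(y)=x$ has $m$ solutions in $\cS$.

\begin{theorem}\label{thm:value}
If $I\cap p(\cE)=\emptyset$, then $c_P(I)=\sqrt{m(I)}$.
\end{theorem}

\begin{remark}
If the top-degree homogeneous part of $Q$ is irreducible, then $\cE=\emptyset$ and we may take $I=\R$. This covers $X_1$, the anticommutator $X_1X_2+X_2X_1$, the commutator $i(X_1X_2-X_2X_1)$, and a generic self-adjoint polynomial of any given degree in $r\ge2$ variables. For all of these $c_Q=1$, and $c_{Q^2}=\sqrt2$ if $0$ is interior to $\cS$. In that case the ordered absolute values $x_1\le\dots\le x_n$ of the eigenvalues of $Q(X)$ satisfy
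\[
\frac{1}{\log n}\max_{1\le k\le n}\big|\,n\,\nu_Q([-x_k,x_k])-k\,\big|\longrightarrow\frac{\sqrt2}{\pi}\qquad\text{in probability}.
\]
So the constant of \cite{Ch} is exact for these ensembles. We make no claim about the Pearcey process itself.
\end{remark}

The next result answers the second question. It shows that the hypothesis of Theorem \ref{thm:value} cannot be removed, and that $c_P^2$ need not be an integer.

\begin{theorem}\label{thm:example}
Let $k\ge2$ and $P=X_1+X_1^kX_2X_1^k$. Then $P$ is non-composite and $c_P(I)\le1$ whenever $0\notin I$, but
\[
c_P=\sqrt2\,\Big(1-\frac1{2k}\Big)>1.
\]
\end{theorem}

\begin{remark}
Here is a heuristic explanation. Since $\det P=\det X_1\det(1+X_1^{2k-1}X_2)$, two families of eigenvalues coexist near $0$. At distance $|x|$ from $0$ they interact only on scales below $x^{2k}$. The window $|x|\le n^{-1/(2k)}$ therefore contains two almost independent spectra, each with about $n^{1-1/(2k)}$ points. For general $P$ we have no closed formula for $c_P(I)$ when $I$ meets $p(\cE)$.
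\end{remark}

For polynomials in several matrices, rigidity up to a factor $n^{\epsilon}$ follows from the local laws of Anderson \cite{And} for the anticommutator, and of Erd\H{o}s, Kr\"uger and Nemish \cite{EKN} in the bulk under stability assumptions. For arbitrary polynomials in GUE matrices, Banna and Mai \cite{BM} bounded the Kolmogorov distance from the mean eigenvalue distribution to $\nu_P$ by a small negative power of $n$. Gaussian fluctuations on the global scale are studied in \cite{DMB}. The recent work \cite{Bulk} on bulk universality also singles out non-composite polynomials and their minimal linearizations. To our knowledge, the exact maximum deviation had not been found for polynomials other than those reducing to a classical ensemble.

\medskip These models are in general not determinantal, and exponential moment asymptotics like those used in \cite{CFLW,Ch} are not available. Instead we compare $N-\mu$ with an explicit Gaussian field, uniformly up to all singular points (Proposition \ref{prop:gauss}). The comparison combines linearization \cite{HT}, the method of characteristics (see \cite{HL}, and \cite{CES} for matrix-valued characteristics and products of resolvents), and the smooth maximum used in \cite{Cha}. Uniformity comes from a matrix-valued regularization adapted to each $x$. The covariance of the Gaussian field is the logarithm of a semialgebraic function, which forces the limit \eqref{eq:limit} to exist. Its singularities are controlled by the irreducible factors of $Q-y$, which gives the value.

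\subsection*{Proofs of the main results}

We first recall some known results. The measure $\nu_P$ has connected support \cite{GS}, a density that is real analytic outside a finite set \cite{SS}, and a H\"older continuous distribution function \cite[Theorem 1.1]{BM}. For semialgebraic sets we use selection, cell decomposition, uniform finiteness and Puiseux asymptotics, see \cite{BCR,vdD}.

\begin{theorem}[{\cite[Section 3.2]{Row} and \cite{HKV}}]\label{thm:alg}
Let $F$ be a noncommutative polynomial, and regard $\det F(X)$ as a polynomial function of $X\in M_l(\C)^r$. If $F\ne0$, it is non-zero for all large $l$. If $F$ is irreducible, it is irreducible for all large $l$.
\end{theorem}

\begin{theorem}[Gaussian maxima]\label{thm:G}
Let $\Gamma,\Gamma'$ be centered Gaussian vectors indexed by a finite set $\cX$.
\begin{enumerate}
\item[(1)] \emph{(Sudakov--Fernique, see \cite{Cha}.)} If $\gamma\geq0$ and $\E(\Gamma_x-\Gamma_{x'})^2\le \E(\Gamma'_x-\Gamma'_{x'})^2+\gamma$ for all $x,x'$, then $\E\max\Gamma\le\E\max\Gamma'+\sqrt{\gamma\log|\cX|}$.
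\item[(2)] \emph{(Concentration.)} If all $\Var\Gamma_x\le v$, then $\max\Gamma-\E\max\Gamma$ is sub-Gaussian with variance parameter $v$. Hence, if $\cX=\cX_1\cup\dots\cup\cX_q$, then $\E\max_{\cX}\Gamma\le\max_j\E\max_{\cX_j}\Gamma+\sqrt{2v\log q}$.
\item[(3)] \emph{(Generalized random energy model, or GREM \cite{CCP,BK}.)} Take a tree with a fixed number $k$ of levels and branching numbers $e^{(\alpha+o(1))\ell}$, where $\alpha>0$ and $\ell\to\infty$. Put independent $\mathcal N(0,\sigma_j^2\ell)$ variables on the edges of level $j$, and let $\Gamma$ be their sums from the root to the leaves. Then $\ell^{-1}\E\max\Gamma$ has a limit that depends only on $\alpha,\sigma_1,\dots,\sigma_k$. If $\sigma_1\ge\dots\ge\sigma_k\ge0$, the limit is $\sqrt{2\alpha}\sum_j\sigma_j$.
\end{enumerate}
\end{theorem}

Throughout, $c$ and $C$ are positive constants independent of $n$, and $\eps=\eps_n$ is a sequence with
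\[
K:=n\eps\sim(\log n)^{0.7}.\qquad\text{We put }\ \ell:=\log(1/\eps)\sim\log n .
\]
With probability tending to $1$ we have $N=\mu$ outside a fixed bounded interval, so we may assume that $I$ is compact. A \emph{grid} is a deterministic set of at most $n^C$ points of $I$, containing both endpoints, such that $\mu$ increases by $O(K)$ between consecutive points. Since $N$ and $\mu$ are monotone, replacing $I$ by a grid changes the supremum in \eqref{eq:limit} by $O(K)=o(\log n)$.

\paragraph{Linearization.} By the self-adjoint linearization trick (see \cite{HT} and \cite[Appendix A]{EKN}), there are Hermitian $d\times d$ matrices $a_0,b_1,\dots,b_r$ such that
\[
L(X):=a_0\otimes 1+\sum_i b_i\otimes X_i=\begin{pmatrix}P_1(X)&u(X)^*\\ u(X)&D(X)\end{pmatrix},\qquad P=P_1-u^*D^{-1}u .
\]
Here $P_1$ is a $1\times1$ block, and $D=D_0(1-\sum_iT_iX_i)$ with $D_0$ invertible and the $T_i$ jointly nilpotent. Let $J=e_1e_1^*$. For $l\times l$ matrices $X$ we have
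\begin{equation}\label{eq:detL}
\det(L(X)-xJ)=(\det D_0)^l\det(P(X)-x).
\end{equation}
We can arrange that
\begin{equation}\label{eq:noker}
\textstyle\bigcap_i\ker b_i=\{0\}.
\end{equation}
Indeed, after a constant congruence that fixes $J$, we have $u=\sum_iD_0f_iX_i$ for some vectors $f_i$. The $T_i$ are symmetric for the form $[\xi,\xi']=\xi^*D_0\xi'$, and for each word $w$ the coefficient of $X_iX_wX_j$ in $P$ is $-[f_i,T_wf_j]$. Restricting to the span of the $T_wf_j$ and dividing by the radical of the form, we may assume that these vectors span $\C^{d-1}$. If $d=1$, then \eqref{eq:noker} is clear. Otherwise let $(\xi_1,\xi')$ lie in every $\ker b_i$, so that $T_i\xi'=\xi_1f_i$. If $\xi_1\ne0$, the ranges of the $T_i$ span $\C^{d-1}$, contradicting nilpotency. So $\xi_1=0$, whence $T_i\xi'=0$ and $[f_i,\xi']=0$. Then $[T_wf_j,\xi']=0$ for all $w,j$, and $\xi'=0$. Property \eqref{eq:noker} will only be used for the lower bound in Theorem \ref{thm:value}.

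\paragraph{The Dyson equation.} Let $\tr$ be the normalized trace on $M_n(\C)$. We write $\pE$ for the $M_d(\C)$-valued partial trace $\mathrm{id}\otimes\tr$ or $\mathrm{id}\otimes\tau$, and $\Tr_d$ for $\Tr\otimes\,\mathrm{id}$. We put $\la\cdot\ra=\Tr\pE[\cdot]$ and $\eta(V)=\sum_ib_iVb_i$. For $Z\in M_d(\C)$ with $Y:=\im Z>0$, the matrix $M=M(Z)=\pE(L(s)-Z)^{-1}$ is the unique solution with $\im M>0$ of
\begin{equation}\label{eq:dyson}
M^{-1}=a_0-Z-\eta(M),
\end{equation}
see \cite{HT,HRS}. Taking imaginary parts gives
\begin{equation}\label{eq:im}
\im M=M\big(Y+\eta(\im M)\big)M^*=M^*\big(Y+\eta(\im M)\big)M.
\end{equation}
Since $M(\im M)^{-1}M^*\ge\im M$, it follows that $\eta(\im M)\le(\im M)^{-1}$. Put
\[
A_i=(\im M)^{-1/2}Mb_i(\im M)^{1/2},\qquad \tilde A_i=(\im M)^{-1/2}M^*b_i(\im M)^{1/2}.
\]
By \eqref{eq:im}, $\sum_iA_iA_i^*<1$ and $\sum_i\tilde A_i\tilde A_i^*<1$. Define
\[
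\cT_{M,M'}V=M\eta(V)M',\qquad \Phi(M,M')=|\det(1-\cT_{M,M'})| .
\]
For $M'=M(Z')$, the maps $\cT_{M,M'^*}$ and $\cT_{M,M'}$ are similar to $V\mapsto\sum_iA_iVA_i'^*$ and $V\mapsto\sum_iA_iV\tilde A_i'^*$, respectively. Their spectral radii are less than $1$, so $0<\Phi\le2^{d^2}$ in both cases.

With the principal branch of the logarithm,
\begin{equation}\label{eq:Lambda}
\Lambda(Z):=\la\log(L(s)-Z)\ra=\Tr\log M^{-1}+\tfrac12\Tr\big(M\eta(M)\big),
\end{equation}
because both sides have differential $-\Tr(M\,dZ)$ and their difference vanishes at $i\infty$. Note that $\Tr(M\eta(M))=\sum_i\Tr A_i^2$ is bounded.

The logarithm is related to counting as follows. Let $H$ be $L(X)$ or $L(s)$, let $Z=xJ+iY$ with $Y=UU^*$, and put $R=U^*(H-Z)^{-1}U$. Then $R=(\hat H-i)^{-1}$, where $\hat H$ is congruent to $H-xJ$. A congruence by $U$ changes neither $\im\la\log(H-Z)\ra$ nor the inertia of $H-xJ$. For real $\lambda$ we have $|\arg(\lambda-i)+\pi1_{\lambda\le0}+\frac{\lambda}{1+\lambda^2}|\le\frac{C}{1+\lambda^2}$. Therefore
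\begin{equation}\label{eq:count}
\big|\im\la\log(H-Z)\ra+\pi\la 1_{(-\infty,0]}(H-xJ)\ra+\la\re R\ra\big|\le C\la\im R\ra .
\end{equation}
By the Schur complement, and since $D$ is always invertible, $\la 1_{(-\infty,0]}(H-xJ)\ra$ equals $N(x)/n+d_-$ for $H=L(X)$ and $\mu(x)/n+d_-$ for $H=L(s)$. Here $d_-$ is the number of negative eigenvalues of $D_0$.

\paragraph{Comparison with a Gaussian field.} We say that $Z=xJ+iY$, with $Y>0$, is \emph{admissible at $x$} if
\begin{equation}\label{eq:adm}
c_0\,\eps\le Y^{1/2}(\im M)Y^{1/2}\le\eps/c_0\qquad\text{and}\qquad|\det M|\ge c_0,
\end{equation}
where $c_0>0$ does not depend on $x$ or $\eps$. In that case $Y\ge c_0\eps(\im M)^{-1}$, so \eqref{eq:im} gives
\begin{equation}\label{eq:gap}
\textstyle\sum_iA_iA_i^*\le1-c_0\eps .
\end{equation}

\begin{lemma}\label{lem:adm}
Let $x$ range over a compact interval and let $0<\eps<\frac14$. For a suitable $c_0$, an admissible $Z$ exists for all $(x,\eps)$. It can be chosen so that $M(Z)$ is a semialgebraic function of $(x,\eps)$.
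\end{lemma}

\begin{proof}
Put $g(Y)=\re\Lambda(xJ+iY)$. The Fuglede--Kadison determinant is multiplicative and $|\lambda-i|\ge\max(1,|\lambda|)$. Hence $g(Y)\ge\log\det Y$ and $g(Y)\ge\la\log|L(s)-xJ|\ra$. The last quantity is finite because $\nu_P$ has a H\"older distribution function. So $f(Y):=g(Y)-2\eps\log\det Y\ge(1-2\eps)g(Y)$ is bounded below.

We have $df=\Tr((\im M-2\eps Y^{-1})\,dY)$. Apply Ekeland's variational principle for the complete Riemannian metric $\|Y^{-1/2}\,dY\,Y^{-1/2}\|_{\rm HS}$. It gives $Y$ with $f(Y)\le f(1)$ and $\|Y^{1/2}(\im M)Y^{1/2}-2\eps\|\le\eps$. Then $g(Y)\le C$, and \eqref{eq:Lambda} bounds $|\det M|$ from below. Finally, \eqref{eq:dyson} and \eqref{eq:adm} are semialgebraic conditions, so a semialgebraic selection exists.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $\cX\subset\R$ be a deterministic set of at most $n^C$ points. For each $x\in\cX$ choose an admissible $Z_x$, and put $M_x=M(Z_x)$. There is a centered Gaussian vector $\Gamma$ on $\cX$ with
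\begin{equation}\label{eq:cov}
\E\,\Gamma(x)\Gamma(x')=\frac12\log\frac{\Phi(M_x,M_{x'})}{\Phi(M_x,M_{x'}^*)},
\end{equation}
and $\Var\Gamma(x)\le C\ell$. Let $\mathcal A$ be a non-empty deterministic family of at most $n^C$ functions $\alpha:\cX\to\R$ with $\sum_x|\alpha(x)|\le C$. Then, in probability,
\[
\max_{\alpha\in\mathcal A}\ \pi\sum_x\alpha(x)\big(N(x)-\mu(x)\big)=\E\max_{\alpha\in\mathcal A}\sum_x\alpha(x)\Gamma(x)+o(\log n).
\]
\end{proposition}

In particular, $N(x)-\mu(x)=o(\log n)$ in probability at any fixed $x$.

\begin{proof}
\emph{Step 1: the flow.} Let $B_i(t)$, $0\le t\le 1$, be independent Hermitian Brownian motions with $B_i(1)=X_i$, and put $H_t=L(B(t))$. For $x\in\cX$, which we omit from the notation, put
\[
Z_t=Z+(1-t)\eta(M),\quad Y_t=\im Z_t,\quad G=(H_t-Z_t)^{-1},\quad \bar G=(L(\sqrt t\,s)-Z_t)^{-1}.
\]
In this proof a bar always denotes the free counterpart of a random quantity. Since $M^{-1}=a_0-Z_t-t\eta(M)$, we have $\pE\bar G=M$ for all $t$. At $t=0$ we have $G=\bar G=M$.

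Let $U_t$ solve $\dot U=\frac12\dot Y_tY_t^{-1}U$ with $U_0=Y_0^{1/2}$, so that $U_tU_t^*=Y_t$. Define
\[
R=U^*GU,\quad\bar R=U^*\bar GU,\quad \beta_i=U^{-1}b_i(U^*)^{-1},\quad\Omega=\sum_i\beta_i(\im\pE\bar R)\beta_i,\quad\Delta=\pE R-\pE\bar R .
\]
Then $\|R\|\le1$ and $RR^*=R^*R=\im R$, and the same holds for $\bar R$. Since $U^{-1}\dot U=-\frac12\Omega$, It\^o's formula gives
\begin{equation}\label{eq:dR}
dR=-\sum_iR(\beta_i\otimes dB_i)R+\sum_iR\beta_i\Delta\beta_iR\,dt-\tfrac12(\Omega R+R\Omega)\,dt .
\end{equation}

Let $\kappa=(1-t+\eps)^{-1}$, so that $\int_0^1\kappa\,dt\le C\ell$. Since $Y_t\ge(c_0\eps+1-t)\eta(\im M)$, we have $\|\Omega\|\le C\kappa$. We also need a bound on $\theta:=\sum_i\Tr\beta_i^2$. Put $\tilde b_i=(\im M)^{1/2}b_i(\im M)^{1/2}$, and let $\vartheta_1,\dots,\vartheta_d\in[0,1]$ be the eigenvalues of $\sum_i\tilde b_i^2$. With $\Upsilon=\eps+(1-t)\sum_i\tilde b_i^2$, admissibility gives
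\begin{equation}\label{eq:theta}
\theta\le C\sum_i\Tr(\Upsilon^{-1}\tilde b_i)^2\le C\sum_{a=1}^d\frac{\vartheta_a}{(\eps+(1-t)\vartheta_a)^2}\le\frac{C\kappa\chi}{\eps},\qquad
\chi:=\sum_{a=1}^d\min\Big(\frac{\vartheta_a}{\eps\kappa},\frac{\eps\kappa}{\vartheta_a}\Big).
\end{equation}
Since $\kappa\,dt=d\log\kappa$, for every $\Xi\ge2$ we have
\begin{equation}\label{eq:chi}
\int_0^1\kappa\chi\,dt\le C,\qquad\int_0^1\kappa\min(1,\Xi\chi)\,dt\le C\log\Xi .
\end{equation}

Let $T$ be the first time at which $\|\Delta\|=\eps$ for some $x\in\cX$, and let $T=1$ if there is no such time. All martingales below are stopped at $T$. For $t\le T$,
\begin{equation}\label{eq:ward}
\sum_i\beta_i\pE[RR^*]\beta_i=\Omega+O(\theta\eps)=\Omega+O(\kappa\chi).
\end{equation}
Call a \emph{letter} any of the processes $R$ or $R^*$, for any $x\in\cX$. A letter $R_j$ comes with its own $\beta_i^j,\Omega_j,\theta_j,\chi_j$ and $\Delta_j=\pE R_j-\pE\bar R_j$. By \eqref{eq:ward} and the Cauchy--Schwarz inequality,
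\begin{equation}\label{eq:CS}
\sum_i\big|\la R_1\beta^1_iS\beta^2_iR_2S'\ra\big|\le C\kappa\|S\|\|S'\|
\end{equation}
for all operators $S,S'$. The same holds for free letters.

For an ordered pair of letters, define a linear map on $M_d(\C)$ by
\[
\cL V=\sum_i\beta^1_i\,\pE[R_1VR_2]\,\beta^2_i-\tfrac12(\Omega_1V+V\Omega_2).
\]
Then $\|\cL\|\le C\kappa$. We claim that every solution of $\dot V=-\cL V$ satisfies
\begin{equation}\label{eq:prop}
\|V_{t'}\|\le C\|V_t\|\qquad\text{for }t'\le t\le T.
\end{equation}
Indeed, for small $h>0$ we have $V+h\cL V=\pE[\mathbf R_1(V\oplus\dots\oplus V)\mathbf R_2]+O(h^2)$. Here $\mathbf R_1$ is the row with entries $1-\frac h2\Omega_1$ and $\sqrt h\,\beta_i^1R_1$, and $\mathbf R_2$ is the column with entries $1-\frac h2\Omega_2$ and $\sqrt h\,R_2\beta_i^2$. By \eqref{eq:ward},
\[
\pE\mathbf R_1\mathbf R_1^*=1+O(h\kappa\chi_1)+O(h^2),\qquad \pE\mathbf R_2^*\mathbf R_2=1+O(h\kappa\chi_2)+O(h^2).
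\]
So $\|1+h\cL\|\le1+Ch\kappa(\chi_1+\chi_2)+O(h^2)$, and \eqref{eq:prop} follows from \eqref{eq:chi}. The same bounds hold for $\bar\cL$ on all of $[0,1]$.

\medskip\emph{Step 2: the free brackets.} Let $\bar G,\bar G'$ be two free resolvents as above, or adjoints of such, with means $M,M'$. Put $S_tV=\pE[\bar GV\bar G']$. The free It\^o formula \cite{BS} gives $\dot S=S\eta S$, and therefore
\begin{equation}\label{eq:S}
S_tV=(1-t\cT_{M,M'})^{-1}(MVM').
\end{equation}
Taking the trace of the linear map $S_t\eta$ and integrating, we obtain
\begin{equation}\label{eq:freebracket}
\int_0^t\sum_i\tau\big(\Tr_d(b_i\bar G)\Tr_d(b_i\bar G')\big)\,dt'=-\Tr\log(1-t\cT_{M,M'}).
\end{equation}
The matrix $\bar q_{xx'}(t)=\sum_i\tau\big(\im\Tr_d(b_i\bar G_x)\,\im\Tr_d(b_i\bar G_{x'})\big)$ is positive semidefinite, and its entries are $O(\kappa)$. Let $\Gamma_t$ be the Gaussian martingale with bracket $\bar q\,dt$. By \eqref{eq:freebracket}, $\Gamma=\Gamma_1$ has covariance \eqref{eq:cov}, and its variances are $O(\ell)$.

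Next fix $x$ and $t$. Let $V_{t'}$ solve $\dot V=-\bar\cL V$ for the pair $(R,R)$, with $\|V_t\|\le1$. We claim that
\begin{equation}\label{eq:O1}
\int_0^t\sum_i\tau\big|\Tr_d(\beta_i\bar RV\bar R)\big|^2\,dt'\le C .
\end{equation}
The matrix $W=UVU^*$ solves $\dot W=-\eta(\pE[\bar GW\bar G])$. For $|\zeta|<1$ we have $\im(Z_t+\zeta W_t)>0$. Let $M_\zeta$ solve \eqref{eq:dyson} at this point with $t\eta$ in place of $\eta$. Let $\bar G_\zeta$ be the free resolvent along the characteristic $Z_t+\zeta W_t+(t-t')\eta(M_\zeta)$, $t'\le t$. Since $\pE\bar G_\zeta=M_\zeta$, the $\zeta$-derivative of this characteristic at $\zeta=0$ solves the same equation as $W$, with the same final value. So $\partial_\zeta\bar G_\zeta=\bar GW\bar G$ at $\zeta=0$.

By \eqref{eq:freebracket}, the left side of \eqref{eq:O1} is then the mixed second derivative at the origin of
\[
-\Tr\log\big(1-t\cT_{M_\zeta,M_{\zeta'}^*}\big).
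\]
This function is holomorphic in $\zeta$ and antiholomorphic in $\zeta'$ on the unit bidisc. Its imaginary part is at most $\pi d^2/2$ in absolute value, because $t\cT$ has spectral radius less than $1$. The Borel--Carath\'eodory and Cauchy inequalities give \eqref{eq:O1}.

\medskip\emph{Step 3: products of at most four letters.} We write \emph{w.o.p.} for ``with probability $1-O(n^{-C})$ for every $C$''. For letters $R_1,\dots,R_k$ consider the multilinear forms
\[
F(V_1,\dots,V_k)=\la R_1V_1\cdots R_kV_k\ra,\qquad\delta_k=n(F-\bar F).
\]
Their norms are suprema over $\|V_j\|\le1$. We claim that w.o.p., for all choices of letters,
\begin{equation}\label{eq:deltak}
\sup_{t\le T}\|\delta_k\|\le C(\log n)^{k+1},\qquad k=2,3,4.
\end{equation}
With indices read cyclically, \eqref{eq:dR} shows that the drift of $F$ is
\begin{multline}\label{eq:drift}
\sum_{j,i}\la R_1V_1\cdots R_j\beta^j_i\Delta_j\beta^j_iR_jV_j\cdots R_kV_k\ra-\frac12\sum_jF(\dots,\Omega_jV_j+V_j\Omega_{j+1},\dots)\\
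+\sum_{j<l}\sum_i\Tr\big(\beta^j_i\,\pE[R_jV_j\cdots R_l]\,\beta^l_i\,\pE[R_lV_l\cdots R_j]\big).
\end{multline}
The derivative of $\bar F$ is given by the same expression without the first sum. Let $\mathfrak m_k$ be the martingale part of $\delta_k$. By \eqref{eq:ward}, its coordinates have brackets at most $C\kappa\,dt$. Hence $\sup_t\|\mathfrak m_k\|\le(\log n)^2$ w.o.p.

Subtract the two equations, and expand each difference of products in the last sum into two terms. For $k\ge3$, the $k$ cyclically adjacent pairs combine with the second sum to give $\sum_j\delta_k(\dots,\cL_jV_j,\dots)$, where $\cL_j$ belongs to the pair $(R_j,R_{j+1})$. By \eqref{eq:CS}, what remains of these pairs is $O(\kappa\max\|\delta_2\|)$. The non-adjacent pairs occur only for $k=4$, and contribute $O(\kappa\max\|\delta_3\|)$. For $k=2$ there is a single pair, and we get exactly $\delta_2(\cL_1V_1,V_2)+\delta_2(V_1,\bar\cL_2V_2)$. In all cases, the first sum in \eqref{eq:drift} contributes $O(\kappa K)$, again by \eqref{eq:CS}.

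Thus $\delta_k-\mathfrak m_k$ solves, path by path, a linear differential equation with zero initial value. Its propagator is bounded by \eqref{eq:prop}, and its forcing term is at most $C\kappa(K+\|\mathfrak m_k\|+\max_{2\le j<k}\|\delta_j\|)$. Induction on $k$ gives \eqref{eq:deltak}.

\medskip\emph{Step 4: $T=1$ w.o.p.} For $k=1$ we have $\delta_1(V)=n\Tr(\Delta V)$, and \eqref{eq:drift} reads
\[
d\delta_1=d\mathfrak m_1+\delta_1\circ\cL\,dt,
\]
where $\cL$ belongs to the pair $(R,R)$. Let $\delta^\circ$ solve the same equation with the deterministic $\bar\cL$ in place of $\cL$, and with $\delta_0^\circ=0$. For fixed $t$, and $V_{t'}$ as in \eqref{eq:O1}, we have $\delta^\circ_t(V_t)=\int_0^td\mathfrak m_1(V_{t'})$. The bracket of this stochastic integral has density $\sum_i\tr|\Tr_d(\beta_iRVR)|^2$. If $E_{ab}$ are the matrix units, then
\begin{equation}\label{eq:units}
\tr\big(\Tr_dS\,\Tr_dS'\big)=\sum_{a,b}\la SE_{ab}S'E_{ba}\ra .
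\end{equation}
So for $t'\leq T$ this density differs from its free counterpart by at most $C\min(\kappa,\theta\|\delta_4\|/n)$. By \eqref{eq:theta}, \eqref{eq:chi}, \eqref{eq:O1} and \eqref{eq:deltak}, the total bracket is $O(\log\log n)$ w.o.p. The exponential martingale inequality gives $\|\delta^\circ_t\|\le(\log n)^{0.55}$ w.o.p.

Apply this at $O(\log n)$ times that cut $[0,1]$ into intervals with $\int\kappa\,dt\le1$. On each interval the increments of $\mathfrak m_1$ are at most $(\log n)^{0.55}$ w.o.p. Gronwall's lemma then gives $\sup_t\|\delta_t^\circ\|\le C(\log n)^{0.55}$. Next,
\[
\tfrac{d}{dt}(\delta_1-\delta^\circ)=(\delta_1-\delta^\circ)\circ\cL+\delta^\circ\circ(\cL-\bar\cL),\qquad\|\cL-\bar\cL\|\le C\min(\kappa,\theta\|\delta_2\|/n).
\]
As before, $\int_0^T\|\cL-\bar\cL\|\,dt\le C\log\log n$. By \eqref{eq:prop}, w.o.p.\ and for all $x\in\cX$,
\[
\sup_{t\le T}n\|\Delta\|\le C(\log n)^{0.55}\log\log n<K .
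\]
Hence $T=1$ w.o.p.

\medskip\emph{Step 5: the maximum.} It\^o's formula gives
\[
d\Tr\log(H_t-Z_t)=\Tr(G\,dH_t)+\frac n2\Tr\big(M\eta(M)\big)\,dt-\frac n2\sum_i\Tr(\beta_i\Delta)^2\,dt .
\]
When $T=1$, the integral of the last term is $O(n\eps^2\int\theta\,dt)=O(K)$. Now use \eqref{eq:Lambda}, and subtract the two instances of \eqref{eq:count} at $t=1$. Since $\|\Delta\|\le\eps$ and $\la\im\bar R\ra=\Tr(Y\im M)\le C\eps$, we get w.o.p.
\[
\pi\big(N(x)-\mu(x)\big)=-\im\int_0^T\Tr(G_x\,dH_t)+O(K)\qquad\text{for all }x\in\cX .
\]

For each $x$, delete the deterministic set of times $\{\chi_x>(\log n)^{-7}\}$ from this integral and from $\Gamma(x)=\int_0^1 d\Gamma_t(x)$. Call the resulting martingales $\xi_t(x)$ and $\Gamma_t^\circ(x)$. By \eqref{eq:chi}, the deleted parts have brackets $O(\log\log n)$. So their maxima over $\cX$ are $O(K)$, both w.o.p.\ and in mean.

Let $q^\circ$ and $\bar q^\circ$ be the bracket densities of $\xi$ and $\Gamma^\circ$. Their entries are always $O(\kappa)$. At times retained for both $x$ and $x'$, \eqref{eq:units}, \eqref{eq:theta} and \eqref{eq:deltak} give, w.o.p.,
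\[
|q^\circ_{xx'}-\bar q^\circ_{xx'}|\le C\sqrt{\theta_x\theta_{x'}}\,\max\|\delta_2\|/n\le C\kappa(\log n)^{-4}.
\]
At other times both entries vanish. Hence $\E\int_0^1\max_{x,x'}|q^\circ_{xx'}-\bar q^\circ_{xx'}|\,dt\le C(\log n)^{-3}$.

For $v\in\R^{\cX}$ put $f(v)=(\log n)^{-1}\log\sum_{\alpha}n^{\alpha\cdot v}=\max_\alpha\alpha\cdot v+O(1)$. Let $\varphi_0:\R\to[0,1]$ be smooth, with $\varphi_0=0$ near $0$ and $\varphi_0=1$ outside $[-1,1]$. Put
\[
\varphi(v)=\varphi_0\big(K^{-1}\big(f(v)-\E\max_\alpha\alpha\cdot\Gamma^\circ_1\big)\big).
\]
Then $\sum_{x,x'}|\partial_x\partial_{x'}\varphi|\le C\log n$, and the same bound holds for $\psi(t,v)=\E\varphi(v+\Gamma_1^\circ-\Gamma_t^\circ)$. It\^o's formula for $\psi(t,\xi_t)$ gives
\[
|\E\varphi(\xi_1)-\E\varphi(\Gamma^\circ_1)|\le C\log n\cdot\E\int_0^1\max_{x,x'}|q^\circ_{xx'}-\bar q^\circ_{xx'}|\,dt\longrightarrow0 .
\]
Since $K^2/\ell\to\infty$, Theorem \ref{thm:G}(2) gives $\E\varphi(\Gamma_1^\circ)\to0$. So $\E\varphi(\xi_1)\to0$, which proves the proposition.
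\end{proof}

\paragraph{Existence of the limit.} It remains to study a Gaussian maximum.

\begin{proof}[Proof of \eqref{eq:limit}]
Use the semialgebraic choice of Lemma \ref{lem:adm}, and put
\[
\varrho(x,x')=\ell^{-1}\,\E\big(\Gamma(x)-\Gamma(x')\big)^2\in[0,C].
\]
By \eqref{eq:cov}, $\eps^{-\varrho(x,x')}$ is a semialgebraic function of $(x,x',\eps)$. So $x'\mapsto\varrho(x,x')$ is piecewise monotone with a bounded number of pieces, and its total variation is bounded uniformly in $x$ and $\eps$.

Fix an integer $q$ such that the distribution function of $\nu_P$ is H\"older with exponent $1/q$. Then $\mu$ increases by $O(K)$ on intervals of length $O(\eps^q)$. Fix also a large integer $k$, and take $\eps=B^{-k}$ with $B=B_n$ an integer. This is compatible with $n\eps\sim(\log n)^{0.7}$. In the rest of this proof, $C$ and the implied constants do not depend on $k$, and $n$ is large in terms of $k$.

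For $1\le j\le qk$, let $\varrho_j^-(x)$ and $\varrho_j^+(x)$ be the infimum and supremum of $\varrho(x,x')$ over $x'\in I$ with $B^{-j}\le x'-x\le B^{1-j}$. Both are $0$ if there is no such $x'$. Then
\begin{equation}\label{eq:var}
\sum_j\big(\varrho_j^+(x)-\varrho_j^-(x)\big)\le C .
\end{equation}
Regard $B=\eps^{-1/k}$ as a real variable. The integers $\lfloor k\varrho_j^\pm(x)\rfloor$ take finitely many values, and their level sets are semialgebraic in $(x,\eps)$. So for small $\eps$, the interval $I$ splits into a fixed number of points and open intervals, which we call cells. On each cell all these integers are constant and independent of $\eps$. The length of a cell is asymptotic to a positive multiple of $\eps^u$, for some $u\ge0$.

Our grid contains the endpoints of all cells. Cells with $u\ge q$ need no further points. For a cell with $u<q$, let $j_0=\lfloor uk\rfloor+1$. We add at most $B^2$ progressions of the form
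\[
\Big\{x_0+\sum_{j_0<j\le qk}\iota_jB^{-j}:\ \iota_j\in\{0,\dots,B-1\}\Big\},
\]
which are contained in the cell and together are $2\eps^q$-dense in it.

Call a level $j$ \emph{bad} for this cell if $\lfloor k\varrho_j^+\rfloor-\lfloor k\varrho_j^-\rfloor>\sqrt k+1$, and \emph{good} otherwise. By \eqref{eq:var}, at most $C\sqrt k$ levels are bad. Split each progression into classes by fixing the digits at the bad levels and the parities of the other digits. Each class is the set of leaves of a tree with branching numbers $B/2+O(1)$ at the good levels. If two points $x<x'$ of a class first differ at level $j$, then $B^{-j}\le x'-x\le B^{1-j}$. Consequently
\[
\varrho(x,x')=r_j+O(k^{-1/2}),\qquad r_j:=\lfloor k\varrho_j^-\rfloor/k .
\]

The $r_j$ are almost non-increasing. Indeed, let $j<j'$ be good levels. Choose two groups of $k$ points in a class, such that points in the same group first differ at level $j'$ and points in different groups first differ at level $j$. The difference between the averages of $\Gamma$ over the two groups has variance $\ell(r_j-r_{j'}+O(k^{-1/2}))$, and this is non-negative. We may therefore replace $r_j$ by the maximum of $r_{j'}$ over good $j'\ge j$.

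On each class, the increments of $\Gamma$ now have the same variances as those of a GREM, up to $O(k^{-1/2}\ell)$. The parameters of this GREM depend only on the cell: $\alpha=1/k$, and $2\sigma_j^2$ is the drop from $r_j$ to its value at the next good level (or to $0$ at the last one). By parts (1) and (3) of Theorem \ref{thm:G}, the expected maximum over the class is $\ell(g+O(k^{-1/4}))$, where $g\geq 0$ depends only on the cell. A single point is a class with $g=0$.

There are at most $\eps^{-C/\sqrt k}$ classes. By Theorem \ref{thm:G}(2), the expected maximum of $\Gamma$ over the grid is $\ell(g_k+O(k^{-1/4}))$, where $g_k$ is the largest of the finitely many values of $g$. Since $-\Gamma$ has the same law as $\Gamma$, Proposition \ref{prop:gauss} shows that for both signs
\[
\mathbb P\Big(\Big|\frac{\pi}{\log n}\sup_I\pm(N-\mu)-g_k\Big|\le Ck^{-1/4}\Big)\longrightarrow1 .
\]
The supremum does not depend on $k$. Hence $(g_k)$ is a Cauchy sequence, and \eqref{eq:limit} holds with $c_P(I)=\lim g_k$.
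\end{proof}

\paragraph{The value of the constant.} We need two more lemmas. The first is a standard consequence of Theorem \ref{thm:G}.

\begin{lemma}\label{lem:profile}
Let $u\in[0,1]$, and let $m(\cdot)\ge0$ be a bounded non-increasing function on $[0,1]$. Let $\Gamma$ be a centered Gaussian vector on an arithmetic progression of step $\eps$ and diameter at most $1$, with $\eps^{u-1+o(1)}$ points. Suppose that, uniformly over pairs of distinct points,
\[
\E(\Gamma(x)-\Gamma(x'))^2\le\ell\int_w^1m+o(\ell),\qquad\text{where }|x-x'|=\eps^w .
\]
Then $\E\max\Gamma\le\ell\int_u^1\sqrt m+o(\ell)$. The same statement holds with both inequalities reversed.
\end{lemma}

\begin{proof}
The case $u=1$ follows from Theorem \ref{thm:G}(1) with $\Gamma'=0$. Otherwise fix $k$, and put $\alpha=(1-u)/k$ and $w_j=u+j\alpha$. Label the points in base $B=\eps^{-\alpha+o(1)}$, with $B^k$ at least the number of points. Points that first differ at the $j$-th digit have $w\ge w_{j-1}-o(1)$. Comparison with the GREM with $\sigma_j^2=\frac12\int_{w_{j-1}}^{w_j}m$ gives $\E\max\Gamma\le\ell\sqrt{2\alpha}\sum_j\sigma_j+o(\ell)$. Now let $k\to\infty$.

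For the reverse statement, take $B^k$ at most the number of points, and keep only labels with even digits. Then $w\le w_j+o(1)$, and the opposite comparison holds with an error $O(k^{-1/2}\ell)$.
\end{proof}

In the second lemma, $Q$ is any non-constant self-adjoint polynomial and $L$ is a linearization of $Q$. We say that a sequence $Z=xJ+iY$, $Y>0$, \emph{tends to} $y\in\R$ if $x\to y$, $\Tr(Y\im M)\to0$, and $|\det M|$ is bounded below. Admissible sequences with $x\to y$ have this property.

\begin{lemma}\label{lem:factor}
Let $Z$ tend to $y$ and $Z'$ tend to $y'$.
\begin{enumerate}
\item[(a)] If $Q-y$ is a product of $f$ irreducible factors, then every subsequential limit of the spectrum of $\cT_{M,M^*}$ contains $1$ with multiplicity at most $f^2$.
\item[(b)] If $Q-y$ and $Q-y'$ are irreducible and $y\ne y'$, then $\Phi(M,M')$ and $\Phi(M,M'^*)$ are bounded below.
\item[(c)] If $Q-y$ is irreducible and $y=y'$ is interior to the support of $\nu_Q$, then $\Phi(M,M')$ is bounded below.
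\end{enumerate}
\end{lemma}

\begin{proof}
For a tuple $A$ of square matrices, put
\[
\mathbf L_A(X)=1+\sum_i\big(A_i^2\otimes1+A_i\otimes X_i\big).
\]
By \eqref{eq:dyson},
\[
(\im M)^{-1/2}M\,(L(X)-xJ)\,(\im M)^{1/2}=\mathbf L_A(X)+i(\im M)^{-1/2}MY(\im M)^{1/2}.
\]
By \eqref{eq:im}, the last term has norm at most $\|Y^{1/2}(\im M)^{1/2}\|$, which tends to $0$. Pass to a subsequence along which $A,\tilde A,A',\tilde A'$ converge, and use the same letters for the limits. By \eqref{eq:detL} and Theorem \ref{thm:alg}, $\det M$ is bounded. So we may assume that $\det M\det D_0\to\gamma\ne0$, and then
\begin{equation}\label{eq:normal}
\det\mathbf L_A(X)=\gamma^l\det(Q(X)-y)\qquad\text{for all $l$ and all }X\in M_l(\C)^r.
\end{equation}
The same holds for $\tilde A$ with $\overline\gamma$ in place of $\gamma$, and likewise for the primed tuples.

Put $A$ in block triangular form in an orthonormal basis, with diagonal blocks that have no non-trivial common invariant subspace. We call these blocks the \emph{components} of $A$. The left side of \eqref{eq:normal} is the product of the corresponding determinants, and a zero component contributes $1$.

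A non-zero component $A^\sharp$ contributes a non-constant factor for all large $l$. Suppose not. Then the factor is a non-zero constant for arbitrarily large $l$. So $1+\sum_j(A_j^\sharp)^2$ is invertible, and the matrices $N_i=(1+\sum_j(A_j^\sharp)^2)^{-1}A_i^\sharp$ make $\sum_iN_i\otimes X_i$ nilpotent for every $X$. Taking traces of powers shows that all non-empty words in the $N_i$ have trace $0$. So the $N_i$ are jointly nilpotent, and the $A_i^\sharp$ have a common kernel vector. This is a contradiction. By Theorem \ref{thm:alg}, we conclude:
\begin{equation}\label{eq:comp}
\text{a tuple satisfying \eqref{eq:normal} has at least one and at most $f$ non-zero components.}
\end{equation}

The spectrum of $V\mapsto\sum_iA_iVA_i'^*$ is the union of the spectra of the same maps for pairs of components. For two components $E,E'$ we use a standard argument on completely positive maps (compare \cite{FNW}). We have $\sum_iE_iE_i^*\le1$ and $\sum_iE_i'E_i'^*\le1$. Suppose that $\sum_iE_iWE_i'^*=W$ with $\|W\|=1$. If $\xi$ is a unit vector with $\|W\xi\|=1$, then
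\[
1=\sum_i\la E_i^*W\xi,\,WE_i'^*\xi\ra .
\]
Equality in the Cauchy--Schwarz inequality gives $E_i^*W\xi=WE_i'^*\xi$ and $\|WE_i'^*\xi\|=\|E_i'^*\xi\|$. So $\ker(1-W^*W)$ is invariant under the $E_i'^*$, and is the whole space. The range of $W$ is then invariant under the $E_i^*$. Thus $W$ is unitary, and $E$ is similar to $E'$. Since every non-zero fixed point is invertible and the map is a contraction, the eigenvalue $1$ is algebraically simple. Together with \eqref{eq:comp}, this proves (a).

Suppose that (b) fails. Then, along a subsequence, the unique non-zero component of $A$ is similar to that of $A'$ or to that of $\tilde A'$. So $\gamma^l\det(Q(X)-y)=\hat\gamma^l\det(Q(X)-y')$, where $\hat\gamma$ is $\gamma'$ or $\overline{\gamma'}$. For large $l$, choose $X$ at which the top-degree part of $Q$ is invertible, and scale $X$ to infinity. This gives $\gamma^l=\hat\gamma^l$ for all large $l$, so $\gamma=\hat\gamma$. Taking $l=1$ and $X=0$ gives $y=y'$, a contradiction.

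Suppose that (c) fails. Then the non-zero components of $A$ and $\tilde A'$ are similar. As before $\gamma=\overline{\gamma'}$, and also $\sum_i\Tr A_i^2=\overline{\sum_i\Tr A_i'^2}$. By \eqref{eq:Lambda}, $e^{\Lambda(Z)}$ and $\overline{e^{\Lambda(Z')}}$ have the same non-zero limit. On the other hand, apply \eqref{eq:count} to $H=L(s)$, where $|\la\re R\ra|^2\le d\la\im R\ra\to0$. It shows that $\im\Lambda(Z)$ and $\im\Lambda(Z')$ both tend to $-\pi(\nu_Q((-\infty,y])+d_-)$. Hence $\nu_Q((-\infty,y])$ is an integer, which is impossible at an interior point of the support.
\end{proof}

Let $x$ range over a compact set on which $Q-x$ has at most $f$ irreducible factors. By part (a), \eqref{eq:gap} and compactness, $\Phi(M_x,M_x^*)\ge c\,\eps^{f^2}$. Hence, uniformly on this set,
\begin{equation}\label{eq:varbound}
\Var\Gamma(x)\le\tfrac12f^2\ell+C .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:value}]
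We take a linearization of $Q$ that satisfies \eqref{eq:noker}. Let $\Gamma$ be the Gaussian field of $Q$, and write $m=m(I)$. Call $x$ \emph{ordinary} if it is neither a critical value of $p$ nor the image of an endpoint of $\cS$. By Theorem \ref{thm:alg} applied to the top-degree part of $P$, for large $n$ any given $x$ is almost surely not an eigenvalue of $P(X)$. So for ordinary $x$, almost surely,
\[
N(x)-\mu(x)=\sum_{y\in\R:\ p(y)=x}\operatorname{sgn}p'(y)\,\big(N_Q(y)-\mu_Q(y)\big),
\]
where $N_Q,\mu_Q$ are defined like $N,\mu$. By monotonicity, each term with $y\notin\cS$ is bounded by $|N_Q-\mu_Q|$ at an endpoint of $\cS$, which is $o(\log n)$ in probability. By Proposition \ref{prop:gauss}, it remains to find the expected maximum of
\[
\Gamma_p(x)=\sum_{y\in\cS:\ p(y)=x}\operatorname{sgn}p'(y)\,\Gamma(y).
\]

\emph{Upper bound.} For ordinary $x\in I$ this sum has at most $m$ terms. They are indexed by points of the compact set $p^{-1}(I)\cap\cS$, which avoids $\cE$. By \eqref{eq:varbound}, each term has variance at most $\ell/2+C$.

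To bound the cross terms from above, consider a sequence along which two distinct preimages converge. If their limits differ, their covariance is bounded, by Lemma \ref{lem:factor}(b). If both tend to $y$, then eventually they lie on opposite sides of $y$, and $p$ has a local extremum at $y$. So they carry opposite signs, and $y$ is interior to $\cS$. By Lemma \ref{lem:factor}(c), their covariance is bounded below. It follows that $\Var\Gamma_p(x)\le m\ell/2+C$ uniformly.

Take a grid with $O(n)$ points, all ordinary except possibly the endpoints of $I$. The endpoints contribute $o(\log n)$. On the other points $\E\max\Gamma_p\le(\sqrt m+o(1))\log n$, by Theorem \ref{thm:G}(2). Hence $c_P(I)\le\sqrt m$.

\medskip\emph{Lower bound.} We may assume that $m\ge1$. For $\im z>0$ the operator $L(s)-zJ$ is invertible, and $\pE(L(s)-zJ)^{-1}$ is a matrix Herglotz function whose $(1,1)$ entry is the Stieltjes transform of $\nu_Q$. For almost every $y\in\cS$ it therefore has a finite boundary value $M_0$ with $0\ne\im M_0\ge0$. Fix such a $y$ in the interior of $\cS$ and outside $\cE$. Then $M_0$ satisfies \eqref{eq:dyson} and \eqref{eq:im} with $Z=yJ$, and it is the limit of $M(Z)$ along a sequence that tends to $y$.

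Since $M_0(L(X)-yJ)=\mathbf L_{M_0b}(X)$, the tuple $(M_0b_i)$ has exactly one non-zero component, by \eqref{eq:comp}. By \eqref{eq:noker}, neither its first nor its last component is zero. So it has no non-trivial invariant subspace. The range of $\im M_0$ is invariant by \eqref{eq:im}, and hence $\im M_0>0$. By Lemma \ref{lem:factor}(c), $1-\cT_{M_0,M_0}$ is invertible. The implicit function theorem and uniqueness in \eqref{eq:dyson} show that $M(Z)$ extends analytically to a neighborhood of $yJ$. In particular $Z=y_1J+i\eps$ is admissible for $y_1$ near $y$, and we use this choice.

Let $Z'=y_2J+i\eps$ with $y_2$ also near $y$. By Lemma \ref{lem:factor}(a), $\cT_{M,M'^*}$ has a single eigenvalue $\lambda$ near $1$. Its left eigenvector $\phi$ is close to $\phi_0(V)=\Tr(\eta(\im M_0)V)$. By \eqref{eq:im}, $\phi_0(M_0VM_0^*)=\Tr(V\im M_0)$, and clearly $\phi_0(\im M_0)>0$. Apply $\phi$ to the identity
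\[
(1-\cT_{M,M'^*})(M-M'^*)=M\big((y_1-y_2)J+2i\eps\big)M'^*,
\]
which follows from \eqref{eq:dyson}. This gives $|1-\lambda|\asymp|y_1-y_2|+\eps$. Since $\Phi(M,M')\asymp1$, we obtain
\begin{equation}\label{eq:logcorr}
\E\big(\Gamma(y_1)-\Gamma(y_2)\big)^2=\log\big(1+|y_1-y_2|/\eps\big)+O(1)\qquad\text{for $y_1,y_2$ near $y$}.
\end{equation}

Now choose an ordinary interior point of $I$ with $m$ preimages in $\cS$, all of the above kind. On a small interval around it, the preimages are bi-Lipschitz functions of $x$. Each branch satisfies \eqref{eq:logcorr}, and covariances between different branches are bounded by Lemma \ref{lem:factor}(b). Hence
\[
\E\big(\Gamma_p(x)-\Gamma_p(x')\big)^2=m\log\big(1+|x-x'|/\eps\big)+O(1)
\]
on this interval. Lemma \ref{lem:profile} with $u=0$ gives $c_P(I)\ge\sqrt m$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bounds}]
For the lower bound, apply Theorem \ref{thm:value} to an interval contained in $p(\cS)\setminus p(\cE)$. For the upper bound, apply \eqref{eq:varbound} to a linearization of $P$ itself, with $f=\deg P$. Then use Proposition \ref{prop:gauss} and Theorem \ref{thm:G}(2) on a grid with $O(n)$ points.
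\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
In any factorization of $P-x$ into two factors, one factor does not involve $X_2$, and it divides both $X_1-x$ and $X_1^k$. So $P-x$ is irreducible for $x\ne0$. Hence $P$ is non-composite, and Theorem \ref{thm:value} gives $c_P(I)\le1$ if $0\notin I$. It remains to show that $c_P([-\delta,\delta])=\sqrt2(1-\frac1{2k})$ for some small $\delta>0$.

\medskip\emph{The Dyson equation near $0$.} We use the linearization of size $2k+1$ given by the Hermitian form
\[
v_0^*X_1v_0+v_k^*X_2v_k+2\re\sum_{j=1}^kw_j^*(X_1v_{j-1}-v_j).
\]
Here $e_1$ corresponds to $v_0$, and $b_2=ee^*$, where $e$ corresponds to $v_k$. Let $\sigma$ be the semicircle law on $[-2,2]$. With $\omega=e^*Me$, equation \eqref{eq:dyson} is the Dyson equation of the one-variable pencil $a_0+b_1X_1$ at the point $Z+\omega ee^*$. It is therefore equivalent to
\begin{equation}\label{eq:ex}
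M=\int G(t)\,d\sigma(t),\qquad\omega=\int e^*G(t)e\,d\sigma(t),\qquad G(t)=(a_0+tb_1-Z-\omega ee^*)^{-1},
\end{equation}
with $\im\omega>0$. For $Z=xJ$, put $h(t)=t-x-\omega t^{2k}$. Then $\det G(t)^{-1}=\pm h(t)$, and the coordinates of $G(t)e$ are
\begin{equation}\label{eq:Ge}
v_j=\frac{t^{k+j}}{h(t)}\quad(0\le j\le k),\qquad w_j=-\frac{t^{k-j}(t-x)}{h(t)}\quad(1\le j\le k).
\end{equation}

For $Z=0$ and $\omega=i\rho$ we get $e^*G(t)e=g(t):=t^{2k-1}/(1-i\rho t^{2k-1})$. Since $k\ge2$, we have $\int t^{4k-2}d\sigma>1$. So we can choose $\rho>0$ with $\int|g|^2d\sigma=1$. Then $\int g\,d\sigma=i\rho$. Also $\int g^2d\sigma\ne1$, because $g$ is not real.

For $(Z,\omega)$ near $(0,i\rho)$, the polynomial $\det G(t)^{-1}$ has degree $2k=\operatorname{rank}b_1$. It has one simple root $t_0$ near $0$, and its other roots stay away from $\R$. At $(0,i\rho)$ the residue of $G$ at $t_0=0$ is $e_1e_1^*$, and $dt_0=dZ_{11}$. For $\im Z>0$ the root $t_0$ is not real, so $\im t_0>0$ by continuity. We may therefore move the contour in \eqref{eq:ex} below $0$. Since $\int g^2d\sigma\neq1$, the implicit function theorem shows that $\omega$, $M$ and $t_0$ extend analytically to $Z$ near $0$. By the Plemelj formula,
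\[
\im M(0)=\rho\int(Ge)(Ge)^*d\sigma+e_1e_1^* .
\]
By \eqref{eq:Ge}, the vectors $G(t)e$ span the hyperplane $v_0+w_1=0$, which does not contain $e_1$. So $\im M(0)>0$, and $Z=xJ+i\eps$ is admissible for $|x|\le\delta$. For this $Z$ we have $\im t_0\asymp x^{2k}+\eps$, and $\partial_xt_0$ is close to $1$.

\medskip\emph{The covariance.} Let primes refer to $Z'=x'J+i\eps$. The part of $\cT$ that comes from $b_2$ has rank one. So \eqref{eq:S}, applied to the one-variable pencil, gives
\[
\Phi(M,M'^*)=|\Psi(x,x')|\prod_{i,j}|1-\alpha_i\overline{\alpha_j'}|,\qquad\Psi(x,x')=1-\int(e^*Ge)\,\overline{(e^*G'e)}\,d\sigma ,
\]
where the $\alpha_i$ are the eigenvalues of $Mb_1$. The same formula without conjugates gives $\Phi(M,M')$.

We have $MG(t)^{-1}=1+(Mb_1)^2+tMb_1$. So for non-zero $\alpha_i$, the numbers $-\alpha_i-1/\alpha_i$ are the roots of $\det G(t)^{-1}$. Since $|\alpha_i|<1$, the eigenvalue that corresponds to $t_0$ is close to $i$, and the others stay away from the unit circle. Hence $\Phi(M,M')\asymp1$, and
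\begin{equation}\label{eq:exPhi}
\Phi(M,M'^*)\asymp|\Psi(x,x')|\,|t_0-\overline{t_0'}|\asymp|\Psi(x,x')|\,\big(|x-x'|+x^{2k}+x'^{2k}+\eps\big).
\end{equation}

The resolvent identity gives
\begin{equation}\label{eq:exward}
(\omega-\overline{\omega'})\,\Psi(x,x')=\int e^*G\,\big((x-x')J+2i\eps\big)\,G'^*e\,d\sigma .
\end{equation}
The matrix $G$ is symmetric, and $|\omega|^2\le\int\|Ge\|^2d\sigma\le\Tr\im M/\im\omega$. Therefore
\begin{equation}\label{eq:exPsi}
|\Psi(x,x')|\le C(|x-x'|+\eps),\qquad\Psi(x,x)\asymp\eps .
\end{equation}

\emph{Upper bound.} The density of $\nu_P$ is bounded on $[-\delta,\delta]$, so a progression of step $\eps$, together with the endpoints, is a grid. Split it into $O(\ell)$ dyadic windows $\pm x\asymp\eps^u$, $0\le u\le1$, and a bounded number of other points. In one window, \eqref{eq:exPhi} and \eqref{eq:exPsi} give
\[
\E\big(\Gamma(x)-\Gamma(x')\big)^2\le\log\Big(1+\frac{|x-x'|}{\eps}\Big)+\log\Big(1+\frac{|x-x'|}{\eps+\eps^{2ku}}\Big)+C .
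\]
Along any sequence of windows for which $u$ converges, Lemma \ref{lem:profile} applies with $m(w)=2$ for $w<2ku$ and $m(w)=1$ otherwise. So the expected maximum over a window is at most
\[
\ell\Big(\sqrt2\,\big(\min(2ku,1)-u\big)+\max(1-2ku,0)\Big)+o(\ell),
\]
uniformly in $u$. The bracket is piecewise linear in $u$. It equals $1$ at $u=0$, $\sqrt2(1-\frac1{2k})$ at the break point $u=\frac1{2k}$, and $0$ at $u=1$. Theorem \ref{thm:G}(2) and Proposition \ref{prop:gauss} give $c_P([-\delta,\delta])\le\sqrt2(1-\frac1{2k})$.

\medskip\emph{Lower bound.} Let $|x|,|x'|\le\eps^{1/(2k)}/\ell$. By \eqref{eq:Ge} and analyticity in $Z$, the residue of $G(t)e$ at $t_0$ is $O(|x|^k+\eps)$. Since $\im t_0\ge c\eps$, the corresponding polar part has squared $L^2(\sigma)$ norm $O((x^{2k}+\eps^2)/\eps)=o(1)$. The rest of $G(t)e$ converges uniformly on $[-2,2]$ to its value at $Z=0$. So the right side of \eqref{eq:exward} equals
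\[
(x-x')(c_1+o(1))+2i\eps\,(c_2+o(1)),\qquad c_1,c_2>0 .
\]
Thus $|\Psi(x,x')|\asymp|x-x'|+\eps$, and \eqref{eq:exPhi} gives
\[
\E\big(\Gamma(x)-\Gamma(x')\big)^2=2\log\big(1+|x-x'|/\eps\big)+O(1).
\]
Lemma \ref{lem:profile} with $u=\frac1{2k}$ and $m\equiv2$, together with Proposition \ref{prop:gauss}, gives $c_P([-\delta,\delta])\ge\sqrt2(1-\frac1{2k})$.
\end{proof}

\end{document}
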